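# Real-Time Gaussian Process Learning with Structured Kernels: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Safety-critical learning needs models that are updated within a fixed time budget and whose error bounds stay close to those of exact Gaussian process regression. Beyond a few dimensions, it also needs kernels with additive or product structure. We determine when these demands are compatible, for all sums and products of one-dimensional analytic kernels and Matérn kernels of smoothness $3/2, 5/2,\dots$. If Matérn factors occur in at most one coordinate, exact regression on $T$ samples can be matched in polylogarithmic worst-case time. If they occur in two, coming within a factor $T^c$ of the exact error already requires time $T^c$ for some operation. This holds in the plane, with fixed hyperparameters, fixed noise, and data drawn from the prior. It is unconditional for methods whose memory accesses do not depend on the targets, and holds for all others under the online matrix-vector conjecture. The obstruction is confined to rare steps. For every such kernel we give a polylogarithmic-time method whose bound is always valid and is nearly exact at all but $T^{0.96}$ steps. It yields event-triggered learning with a nearly optimal number of measurements, whose exponent does not depend on the dimension.

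## 1. Introduction

Gaussian processes (GPs) are attractive in safety-critical applications because their posterior standard deviation yields uniform error bounds (Lederer et al., 2019). Exact inference is too slow for fast data streams. Lederer et al. (2021) therefore proposed the LoG-GP, a growing tree of small GP models with polylogarithmic update and prediction complexity, and showed that its predictions also admit an error bound.

Two questions remain. First, a valid bound can be much wider than that of exact regression, and it is unclear how much width real-time operation must cost. Second, splitting the input space does not exploit additive or product structure, which is what makes learning in many dimensions feasible. Lederer et al. (2021, Appendix B.5) identify the design of localizing rules for structured kernels as a difficulty and treat several examples.

The main contribution of this paper is a dichotomy that answers both questions for compositional kernels. A single integer, the number of coordinates carrying a Matérn factor, decides between two extremes. Either exact regression can be matched in real time, or every real-time method is polynomially less accurate on some input sequence. The second case includes the sum and the product of two Matérn-3/2 kernels. To our knowledge, these are the first polynomial lower bounds for online GP regression with a fixed kernel, dimension and noise level. We also show that the accuracy of exact regression can be retained at almost every step, which suffices to retain its data efficiency.

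Section 2 states the problem. Section 3 presents the dichotomy and the real-time method, which Section 4 applies to event-triggered learning. Related work and proofs are in the appendix.

## 2. Problem Set-up and Objective

Samples $y^{(i)}=f(x^{(i)})+\epsilon^{(i)}$, $i=1,\dots,T$, with inputs in $\mathbb X=[0,1]^d$ arrive one at a time. The horizon $T$ is known.

**Assumption 2.1.** *The function $f$ is drawn from $\mathcal{GP}(0,k)$, and the noise is i.i.d. $\mathcal N(0,\varsigma^2)$ with $0<\varsigma\le1$. The input sequence is arbitrary, but fixed independently of $f$ and the noise.*

The exact posterior standard deviation $\sigma_N(x)$ after $N$ samples is the least standard deviation of $f(x)-\sum_{i\le N}w_iy^{(i)}$ over all weights $w$. By Cauchy–Schwarz, every nonzero $u$ in the reproducing kernel Hilbert space $\mathcal H$ of $k$ gives

$$\sigma_N(x)\ge \frac{u(x)}{\big(\|u\|^2+\varsigma^{-2}\sum_{i\le N}u(x^{(i)})^2\big)^{1/2}}.\tag{1}$$

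We consider kernels built by addition and multiplication, as in Duvenaud et al. (2013).

**Definition 2.1.** A *base kernel* on $[0,1]$ is a Matérn kernel of smoothness in $\{3/2,5/2,\dots\}$, or a nonzero covariance function that is real-analytic near $[0,1]^2$. A *compositional kernel* is a finite sum of finite products of base kernels, each acting on one coordinate. A coordinate is *rough* if a Matérn factor acts on it. We write $r(k)$ for the number of rough coordinates and $\nu$ for the least Matérn smoothness, taking any admissible value if $r(k)=0$.

Squared exponential, rational quadratic, periodic and linear kernels are base kernels. All hyperparameters are fixed. Unless stated otherwise, constants $c,C>0$ and the exponents in $\operatorname{polylog}$ depend only on $k$.

A *learner* is a possibly randomized data structure. An update stores information about one sample in memory. A prediction returns a value $\tilde\mu_N(x)$ and leaves the memory unchanged.

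**Definition 2.2.** A learner is *$\alpha$-competitive at step $N$* of an input sequence if
$$P\big(|f(x)-\tilde\mu_N(x)|\le\alpha\,\sigma_N(x)\big)\ge0.99\qquad\text{for every }x\in\mathbb X.$$

Exact regression is 3-competitive. Any method with an error bound $\eta(x)\le\alpha\sigma_N(x)$ at confidence $0.99$ is $\alpha$-competitive.

**Definition 2.3.** A learner is *input-routed* if the sequence of memory addresses it accesses is determined by the inputs, the test points and its random bits. Its *cost* is the largest number of memory bits accessed by one operation. All other computation is free.

The addresses may depend on the whole input history, and the stored values may depend on the targets in any way. LoG-GPs are input-routed for every choice of localizing distributions computed from the inputs. So are the usual feature, grid and inducing point methods when their structure is selected from the inputs.

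## 3. Real-Time Learning with Compositional Kernels

Section 3.1 introduces a sparse representation of the prior. Sections 3.2 and 3.3 establish the two sides of the dichotomy, and Section 3.4 shows what remains possible on the hard side.

### 3.1. Locally Active Features

Instead of dividing the data among local models, we divide the prior into local features.

**Lemma 3.1.** *For every $\xi\in(0,1/2)$, a compositional kernel can be written as*
$$k(x,x')=\sum_a\psi_a(x)\psi_a(x')+k_{\rm tail}(x,x'),$$
*where $k_{\rm tail}$ is positive semidefinite and $k_{\rm tail}(x,x)\le\xi$. The features form $S=\operatorname{polylog}(1/\xi)$ layers. Each layer has a level $j\ge0$ and contains at most $2^j$ features, with disjoint supports and $|\psi_a|\le C2^{-\nu j}$. The nonzero features at $x$ can be computed with $\operatorname{polylog}(1/\xi)$ operations.*

Here and in our upper bounds, we count arithmetic operations and evaluations of base kernels and their derivatives.

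### 3.2. One Rough Coordinate

With one rough coordinate, the supports of the features form a tree, so inference reduces to message passing.

**Theorem 3.1.** *Let $r(k)\le1$ and $\theta\in(0,1/4]$. A deterministic input-routed learner with $\operatorname{polylog}(T/(\theta\varsigma))$ operations per update and prediction returns $\tilde\mu_N(x)$ and $\tilde\sigma_N(x)$ with the following property. For all input sequences, $N$ and $x$, the error $f(x)-\tilde\mu_N(x)$ is centered Gaussian with standard deviation at most $\tilde\sigma_N(x)\le(1+4\theta)\sigma_N(x)$.*

### 3.3. Complexity Lower Bounds

With two rough coordinates, the supports cross. No other representation can avoid the resulting difficulty.

**Theorem 3.2.** *Let $r(k)\ge2$. There is $c>0$ such that the following holds for every input-routed learner and all sufficiently large $T$.*

*(a) For any noise level $\varsigma\le 1$, if the cost is at most $T^c$, then on some input sequence the learner fails to be $T^c$-competitive at $T^c$ or more steps.*

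*(b) For every $\gamma>0$ there is $C_\gamma$ such that, if $\varsigma\le T^{-C_\gamma}$ and the cost is at most $c\sqrt T$, then on some input sequence the learner fails to be $T^\gamma$-competitive at $c\sqrt T$ or more steps.*

For unrestricted learners we use the *online matrix-vector (OMv) conjecture* of Henzinger et al. (2015). An algorithm receives a Boolean $n_0\times n_0$ matrix and then $n_0$ vectors, and must output each Boolean product before seeing the next vector. The conjecture states that no algorithm with error probability at most $1/3$ does this in total time $O(n_0^{3-\varepsilon})$ for any $\varepsilon>0$.

**Theorem 3.3.** *Let $r(k)\ge2$, let $k$ and $\varsigma$ be computable to any precision in polynomial time, and assume the OMv conjecture. Consider word-RAM learners that have polynomial initialization time and receive targets rounded to $O(\log T)$ bits.*

*(a) There is $c>0$ such that, for fixed $\varsigma$, no learner with worst-case time $T^c$ per operation is $T^c$-competitive at all steps of all input sequences.*

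*(b) For $\gamma,\varepsilon>0$ and $\varsigma=T^{-C_\gamma}$, the same holds with time $T^{1/2-\varepsilon}$ and factor $T^\gamma$.*

Together with Theorem 3.1, this gives the dichotomy: **exact regression can be matched within polylogarithmic factors in polylogarithmic worst-case time if and only if $r(k)\le1$.** Necessity is unconditional for input-routed learners and rests on OMv for the others.

The reason for hardness is that training inputs can encode a circuit. On a small box, $f$ is close to a sum $f_1(s)+f_2(t)$ plus a polynomial that a few measurements reveal. Three measurements in nearly coincident columns cancel $f_1$, which is locally affine, and reveal $f_2(t^-)-2f_2(t^0)+f_2(t^+)$. This is an averaging gate, and such gates can represent any Boolean matrix.

At fixed noise there is a further obstacle. The signals in the circuit are so weak that measuring them directly would give the learner enough time to evaluate it. We therefore tie the circuit's inputs to slopes of $f$ at much more widely spaced points, which a short burst of measurements reveals.

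**Remark 3.1.** The lower bounds use inputs in a single plane. They therefore also apply to sums and products of radial Matérn kernels on disjoint groups of coordinates, including separable space-time kernels and products of the form (64) in Lederer et al. (2021) with two such factors.

### 3.4. Regression Error Bound at Almost Every Step

Theorem 3.2 forces a polynomial number of inaccurate steps. Algorithm 1 keeps their fraction vanishingly small. Updates append samples to a queue and advance a background process by a fixed polylogarithmic number of operations. Predictions use the last published model, initially the prior.

**Algorithm 1** Background process

```
loop
    Λ ← 0
    while Λ ≤ θ do
        take the next (x, y) from the queue, waiting if it is empty
        G ← G + ψ(x)ψ(x)ᵀ/ς²,   v ← v + ψ(x)y/ς²
        Λ ← Λ + σ̃(x)²/ς²
    end while
    J ← {a : G_aa > θ²/(2S)}
    publish J,  W = (I + G_JJ)⁻¹  and  W v_J
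end loop
```

The published model predicts

$$\tilde\mu(x)=\psi_J(x)^TWv_J,\qquad \tilde\sigma(x)=(1+\theta)\sqrt{\psi_J(x)^TW\psi_J(x)+k(x,x)-|\psi_J(x)|^2}.\tag{2}$$

Although $W$ is large and dense, a prediction reads at most $S^2$ of its entries.

**Theorem 3.4.** *Fix any compositional kernel, $\varsigma$ and $\theta\in(0,1/4]$. Algorithm 1 defines a deterministic input-routed learner with $\operatorname{polylog}T$ operations per update and prediction in the worst case. On every input sequence:*

*(a) For all $N$ and $x$, the error $f(x)-\tilde\mu_N(x)$ is centered Gaussian with standard deviation at most $\tilde\sigma_N(x)$.*

*(b) We have $\tilde\sigma_N\le(1+4\theta)\sigma_N$ on all of $\mathbb X$, except at $T^{3.81/(2\nu+1)}\operatorname{polylog}T$ steps. For large $T$, this is at most $T^{0.96}$.*

**Remark 3.2.** If each update waits for the background process to finish, there are no exceptional steps and the *average* update time remains polylogarithmic. Hence average update times cannot establish real-time capability for these kernels.

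## 4. Safe Event-Triggered Learning

Suppose a system visits an arbitrary, possibly infinite, sequence of states, fixed independently of $f$ and the noise. At each state, the model error must be certified to be about $\varepsilon$ or less.

Let $[x]$ be the point nearest to $x$ on the grid of spacing $1/T$, and put $\beta=2\log((T+1)^{d+1}/\delta)$. We run Algorithm 1 with $\theta=1/4$. At state $x$, we measure and update as long as $\sqrt\beta\,\tilde\sigma_N([x])>\varepsilon$.

**Theorem 4.1.** *Fix a compositional kernel and $\varsigma$, on which the constants may depend. For $\varepsilon,\delta\in(0,1/2)$, set*
$$T=\big\lceil C\varepsilon^{-2-1/\nu}\log^C(1/(\varepsilon\delta))\big\rceil$$
*with $C$ sufficiently large. Then fewer than $T$ measurements are ever taken. With probability at least $1-\delta$,*
$$|f(x)-\tilde\mu_N([x])|\le\sqrt\beta\,\tilde\sigma_N([x])+L_f\sqrt d/T\qquad\text{for all }N\text{ and }x\in\mathbb X,\tag{3}$$
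*where $L_f$ is the Lipschitz constant of $f$. Conversely, if $r(k)\ge1$ and $\varepsilon$ is small, every data set with $\sup_x\sigma_N(x)\le\varepsilon$ has $N\ge c\,\varepsilon^{-2-1/\nu}$.*

Thus real-time operation costs only logarithmic factors in the worst-case number of measurements, and the exponent $2+1/\nu$ is independent of $d$.

## 5. Conclusion

For compositional kernels, a second rough coordinate is exactly what prevents real-time methods from matching exact regression at every step. They can still match it at almost every step and retain its data efficiency.

The exponent $c$ at fixed noise is small and has not been optimized. The dichotomy does not cover Matérn smoothness $1/2$ or a single radial Matérn kernel in several variables. Our upper bounds rely on Assumption 2.1 and make no claim about inputs that depend on $f$ through feedback.

## A. Related Work

### A.1. Fast Gaussian Process Regression

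Expert methods (Lederer et al., 2021; Yang et al., 2025) bound their error by the experts' standard deviations, which can greatly exceed the exact one. Grid interpolation (Stanton et al., 2021) has constant update time at a fixed resolution. Backfitting for additive models (Gilboa et al., 2015) and sparse factorizations (Schäfer et al., 2021) address batch problems.

Our upper bounds combine known devices. Lemma 3.1 uses the midpoint construction of Markov processes and the tensor products of sparse grids (Bungartz & Griebel, 2004). Theorem 3.1 uses classical tree inference (Luettgen et al., 1993) and is included to complete the dichotomy. Algorithm 1 uses rare switching (Abbasi-Yadkori et al., 2011), the accumulated-variance rule of Calandriello et al. (2020), and background rebuilding (Overmars, 1983).

### A.2. Lower Bounds

Backurs et al. (2017) prove conditional hardness of high-precision kernel regression in growing dimension. Closest to our results are the OMv lower bounds of Jiang et al. (2023) for dynamic least squares, where the rows are arbitrary vectors of growing dimension. In our setting, the adversary chooses only points in the plane and has no control over the kernel or the targets.

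Encoding general linear equations by restricted ones follows the spirit of Kyng & Zhang (2017). The sequence of preparation, burst and query follows the multiphase problem of Pătraşcu (2010). Encoding arguments give polynomial bounds for non-adaptive data structures (Brody & Larsen, 2015) and for matrix-vector products over large fields (Clifford et al., 2015). The new ingredient is Lemma B.2, which realizes such a problem inside a fixed GP posterior with a polynomial gap.

## B. Proofs and Other Theoretical Results

### B.1. Features and Tree Inference

*Proof of Lemma 3.1.* Let $g$ be a Matérn process of smoothness $e+1/2\ge\nu$. Its state $(g,g',\dots,g^{(e)})$ is Markov (Hartikainen & Särkkä, 2010). Let $g_j$ be the conditional expectation of $g$ given the states at the multiples of $2^{-j}$. Taylor expansion from the nearest grid point gives $\operatorname{Var}(g(x)-g_j(x))\le C4^{-\nu j}$.

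The process $g_0$ contributes $2(e+1)$ features of level zero. Given the states on the $j$-th grid, the process is independent across its intervals. Whitening the midpoint states therefore expresses $g_{j+1}-g_j$ through $e+1$ features per interval, each supported there and bounded by $C2^{-\nu j}$. These form $e+1$ layers of level $j$. Each feature is evaluated by conditioning a Gaussian vector of constant size. The increments and the remainder are independent, so stopping at level $O(\log(1/\xi))$ leaves the required tail.

For an analytic base kernel, condition on the values at $L$ Chebyshev nodes. The remaining variance is at most that of the polynomial interpolation error, which is $Ce^{-cL}$ by analyticity. This gives $O(\log(1/\xi))$ features, each forming a layer of level zero.

For a product, multiply one layer from each factor and add their levels. The tail is positive semidefinite by the Schur product theorem. For a sum, take the union of the layers. Finally, rescale $\xi$ by a constant. ∎

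**Lemma B.1.** *Let $k=k_1+k_2$ with both kernels positive semidefinite, and suppose the Gram matrix of $k_2$ on the data is at most $\theta^2\varsigma^2I$. Let $\tilde\mu$ and $\hat\sigma$ be the posterior mean and standard deviation computed with $k_1$, and put $\tilde\sigma(x)=(1+\theta)(\hat\sigma(x)^2+k_2(x,x))^{1/2}$. Then, under $k$,*
$$\sigma_N(x)\le\operatorname{sd}\big(f(x)-\tilde\mu(x)\big)\le\tilde\sigma(x)\le\tfrac{1+\theta}{1-\theta}\,\sigma_N(x).$$

*Proof.* Let $e(w)$ and $e_1(w)$ be the error standard deviations of weights $w$ under $k$ and $k_1$, including the noise. With a feature map $\phi$ of $k_2$,
$$e(w)^2=e_1(w)^2+\Big\|\phi(x)-\sum_i w_i\phi(x^{(i)})\Big\|^2,\qquad\Big\|\sum_i w_i\phi(x^{(i)})\Big\|\le\theta\varsigma|w|\le\theta e_1(w).$$
By the triangle inequality, $e(w)$ is within a factor $1\pm\theta$ of $(e_1(w)^2+k_2(x,x))^{1/2}$. The weights of $\tilde\mu$ minimize the latter expression, and $\sigma_N(x)=\min_we(w)$. ∎

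*Proof of Theorem 3.1.* Use Lemma 3.1 with $\xi=\theta^2\varsigma^2/T$. By Lemma B.1, it suffices to compute the exact posterior of the feature model.

Attach each nonzero feature to the smallest dyadic interval among those of its Matérn factors, or to $[0,1]$ if it has none. These intervals lie in a binary tree of depth $D=O(\log(1/\xi))$. A point involves only features on its root-to-leaf path, and a path carries at most $S$ features.

Each leaf stores the log-likelihood of its samples, a quadratic function of the coefficients on its path. Each node also stores a message. To compute it, add the children's messages (at a leaf, the log-likelihood) to the log-prior of the node's coefficients, and marginalize those coefficients. The result is quadratic in at most $S$ variables. Nodes without data need not be stored.

An update recomputes the messages on one path. A prediction adds the path's log-prior, the leaf's log-likelihood and the messages of the siblings along the path. This gives the posterior of the coefficients on the path. Both take $O(DS^3)$ operations, at addresses determined by the inputs. ∎

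All precision matrices inverted here have eigenvalues between $1$ and $\operatorname{poly}(T/\varsigma)$, and the recursion has depth $D$. Storing polylogarithmically many bits per number therefore changes the outputs negligibly, so the cost in Definition 2.3 is also polylogarithmic.

### B.2. Embedding a Matrix into the Posterior

We say that a point is measured *to accuracy $E$* if the average of its targets has noise standard deviation at most $E$.

**Lemma B.2.** *Let $r(k)\ge2$. There are integers $p,C$ with the following property. Let $n\ge C$, $q\ge n$ and $1/\rho\ge n$ be powers of four. Then there exist a number $a\ge(\rho/q)^C$, probes $z_1,\dots,z_n$, test points $x_1,\dots,x_q$, and for each $M\in\{0,1\}^{q\times n}$ a list of at most $Cqn$ sites, such that:*

*(i) If all sites are measured to accuracy $(\rho/q)^C$, and all probes $z_j$ with $M_{ij}=1$ to accuracy $\rho^{3p}$, then $\sigma_N(x_i)\le Ca\rho$.*

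*(ii) For each $j$ there is $u_j\in\mathcal H$ with $\|u_j\|\le1$ that vanishes at all sites and at all probes except $z_j$. The value $u_j(z_j)$ does not depend on $M$. Moreover, $u_j(x_i)=0$ if $M_{ij}=0$, and $u_j(x_i)\ge a/(Cn^{p+1})$ if $M_{ij}=1$.*

*The number of sites and the first site do not depend on $M$. All points have explicit dyadic coordinates with $O(\log(q/\rho))$ bits.*

The accuracy required at the probes does not depend on $q$. This is what permits fixed noise.

*Proof.* Let coordinates 1 and 2 be rough, with least smoothness values $\nu_1,\nu_2$, and fix an integer $p\ge\max(\nu_1,\nu_2)$. Choose a dyadic interior point at which every base kernel has positive variance. We work in the coordinate plane through this point, with local coordinates $(s,t)$.

**Step 1: regularity.** For a finite combination $\ell$ of point evaluations, let $|\ell|_\nu$ be its norm on the Hölder space $C^\nu$. On the plane, each summand of $k$ is a kernel in $s$ times a kernel in $t$. Their feature maps are of class $C^{\nu_1}$ and $C^{\nu_2}$, since this holds for the base kernels and is preserved by tensor products. Hence

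$$\operatorname{sd}\big((\ell\otimes\ell')f\big)\le C\,|\ell|_{\nu_1}|\ell'|_{\nu_2}.\tag{4}$$

Fix a power of two $P\ge4p$. A *window* of length $h$ has *nodes* $hl/P$, $l=0,\dots,p$. If it is given $m$ *slots*, these are $h(\frac12+\frac g{2m})$, $g=1,\dots,m$.

Let $e_s$ denote evaluation at $s$. Let $I^h_s$ denote the value at $s$ of the polynomial interpolating at the nodes, and put $R^h_s=e_s-I^h_s$. For $s\in[0,2h]$, the coefficients of $I^h_s$ are bounded.

For $3/2\le\nu\le p$, interpolation reproduces Taylor polynomials. Thus $\tau\mapsto R^h_{h\tau}g$ has $C^\nu$ norm at most $Ch^\nu\|g\|_{C^\nu}$ on $[0,2]$. For arguments in $[0,2h]$, it follows that

$$|R^h_s|_\nu\le Ch^\nu,\qquad|R^h_{s-\lambda h}-2R^h_s+R^h_{s+\lambda h}|_\nu\le Ch^\nu\lambda^{3/2}.\tag{5}$$

For $0<\Delta\le\Delta'$ we also have

$$|e_{s+\Delta}-e_s|_\nu\le C\Delta,\qquad\Big|\frac{e_{s+\Delta}-e_s}\Delta-\frac{e_{s+\Delta'}-e_s}{\Delta'}\Big|_\nu\le C\sqrt{\Delta'}.\tag{6}$$

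**Step 2: the design.** Put $m=qn$ and $\zeta=\rho m^{-p-1}$, and define

$$\lambda=\zeta^{4\nu_2},\qquad h_1=\lambda^{2p\nu_2},\qquad h_2=\lambda^{2p\nu_1},\qquad h_3=\zeta^5h_2,$$
$$A=h_1^{\nu_1}=h_2^{\nu_2},\qquad a=h_3^{\nu_2}=A\lambda^{5/4},\qquad E=A\lambda^{3/2},$$
$$\Delta=a\rho^{1-\nu_1},\qquad\Delta'=\rho^{2\nu_1}.$$

These satisfy

$$h_1,h_2\le\lambda^{3p},\qquad m^{p+1}\lambda^{1/4}\le\rho,\qquad nE\le a\rho,\qquad h_3\le\rho^{\nu_1},\qquad\Delta\le\Delta'\le\frac\rho{8n}.\tag{7}$$

We use four windows.

| Coordinate | Length | Slots | Role of the slots |
|---|---|---|---|
| $s$ | $h_1$ | $m$ | columns of gates and outputs |
| $s$ | $\rho$ | $n$ | link columns $s_1,\dots,s_n$ |
| $t$ | $h_2$ | $m$ | rows of gates |
| $t$ | $h_3$ | $n$ | input rows $t_1,\dots,t_n$ |

For each $i\le q$, take a complete binary tree with $n$ leaves. Leaf $j$ receives row $t_j$ if $M_{ij}=1$, and row $0$ otherwise. Each internal vertex, called a *gate*, receives its own row and column. Each tree also receives its own output column. Only the rows of the leaves depend on $M$.

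The *triple* in column $s$ with rows $(t^-,t^0,t^+)$ consists of the points
$$(s-\lambda h_1,t^-),\qquad(s,t^0),\qquad(s+\lambda h_1,t^+).$$
The sites are the following.

1. The grid formed by the nodes of windows $h_1$ and $h_2$, starting with $(0,0)$.
2. For each gate, the triple in its column, with its own row as $t^0$ and its children's rows as $t^\pm$.
3. For each tree $i$, the first two points of the triple in its output column with rows $(0,0,\text{row of the root})$. The third point is the test point $x_i$.
4. The points $(s,t)$ with $s\in\{0,s_1,\dots,s_n\}$ and $t$ a node of window $h_3$, and the *links* $(s_j+\Delta,t_j)$.

The probes are $z_j=(s_j+\Delta',0)$. For $C$ large enough, $a\ge E\ge(\rho/q)^C$.

**Step 3: proof of (i).** Call a random variable *known within $\varepsilon$* if it differs from a linear combination of targets by a variable of standard deviation at most $\varepsilon$. Values at sites are known within $E$. Put $F(t)=f(0,t)$.

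For the windows $h_1,h_2$, we have
$$e_s\otimes e_t=I_s\otimes I_t+R_s\otimes e_t+e_s\otimes R_t-R_s\otimes R_t.$$
The first term involves only grid sites. Replace the second by $R_s\otimes e_0$ and the third by $e_0\otimes R_t$, and drop the fourth. By (4)–(7), the error is at most $CA(h_2+h_1+A)\le CE$. Since $e_0\otimes I_t$ also involves only grid sites,
$$f(s,t)-(R_s\otimes e_0)f-F(t)$$
is known within $CE$.

Combine this relation over a triple with weights $(1,-2,1)$. By (4) and (5), the terms $R_s\otimes e_0$ contribute at most $CE$. Hence, for every gate,
$$F(t^0)-\tfrac12\big(F(t^-)+F(t^+)\big)$$
is known within $CE$. Likewise, $f(x_i)-F(\text{row of the root})$ is known within $CE$. Sum over the tree, noting that $F(0)$ is the value at a site. This shows that

$$f(x_i)-\frac1n\sum_jM_{ij}F(t_j)\quad\text{is known within }CnE\le Ca\rho.\tag{8}$$

Now suppose $z_j$ is measured. Write $\approx$ when the difference is known within $Ca\rho$. Then

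$$\begin{aligned}F(t_j)&\approx(e_0\otimes R^{h_3}_{t_j})f\approx(e_{s_j}\otimes R^{h_3}_{t_j})f\approx f(s_j,t_j)\\&\approx f(s_j,t_j)-f(s_j+\Delta,t_j)\approx f(s_j,0)-f(s_j+\Delta,0)\\&\approx\frac\Delta{\Delta'}\big(f(s_j,0)-f(z_j)\big)\approx0.\end{aligned}$$

The first, third and fourth relations only add values at sites of type 4. By (4)–(7), the second has error $C\rho h_3^{\nu_2}=Ca\rho$, the fifth has error $C\Delta h_3\le Ca\rho$, and the sixth has error $C\Delta\sqrt{\Delta'}=Ca\rho$. The last has error at most $E+(\Delta/\Delta')\rho^{3p}\le2a\rho$. Together with (8), this proves (i).

**Step 4: proof of (ii).** For $l=1,2$, choose a summand of $k$ containing a Matérn factor of smoothness $\nu_l$ in coordinate $l$. Let $\chi_l$ be the product of the sections of its other factors at the base point, normalized to equal one there. The function $\chi_l$ is Lipschitz, so it lies in $[1/2,2]$ at all points of the design.

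The Matérn space is $H^{\nu_l+1/2}$ (Wendland, 2004). By the sum and product rules for kernels (Aronszajn, 1950), a function $g$ of coordinate $l$ satisfies $\|g\chi_l\|\le C\|g\|_{H^{\nu_l+1/2}(\mathbb R)}$. In particular, for a fixed smooth compactly supported $\varphi$ and $0<w\le1$,

$$\|\varphi((\cdot-c)/w)\,\chi_l\|\le Cw^{-\nu_l}.\tag{9}$$

A *bump of radius $w$* is such a rescaling of a fixed $\varphi$ that is supported in $(-1,1)$ and equals one on $[-1/2,1/2]$. The bump of a slot has half the slot spacing as its radius.

Fix $j$. Assign the value $1$ to row $t_j$ and $0$ to row $0$ and the other input rows. Assign to each gate row the average of its children's values. The root of tree $i$ then has value $M_{ij}/n$. Define three functions.

- Let $g_2(t)$ be the sum of the bumps of all input and gate rows, each multiplied by $a$ times its value.
- For each gate, there is an affine function of $s$ taking the values of its three rows at the three columns of its triple, because the middle value is the average. Multiply this function by $-a$ and by the bump of the gate's column. Let $g_1(s)$ be the sum over all gates.
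- Let $g_0(s)$ be $-a(s-s_j)/\Delta$ times the bump of $s_j$.

Put
$$u=g_2\chi_2+(g_1+\kappa g_0)\chi_1,$$
where $\kappa$ is the value of $\chi_2/\chi_1$ at the $j$-th link. Then $u$ vanishes at that link. At all other sites of types 1, 3 and 4, and at all other probes, each of $g_0,g_1,g_2$ vanishes.

At a site of type 2 we have $g_0=0$ and $g_1=-g_2\in[-a,0]$, so $|u|\le Ca(h_1+h_2)\le Ca\lambda^{3p}$. No other point of the design has its $s$-coordinate within $\lambda h_1/2$ of this site. We therefore make $u$ vanish there exactly by adding to $g_1$ a bump of radius $\lambda h_1/2$ and height at most $Ca\lambda^{3p}$.

By (7) and (9), the contributions to $\|u\|$ are bounded as follows, up to constants.

| Part | Bound |
|---|---|
| Input row | $a(h_3/n)^{-\nu_2}\le n^p$ |
| Gate rows | $ma(h_2/m)^{-\nu_2}\le m^{p+1}\lambda^{5/4}\le1$ |
| Gate columns | $ma\lambda^{-1}(h_1/m)^{-\nu_1}\le m^{p+1}\lambda^{1/4}\le1$ |
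| Corrections | $ma\lambda^{3p}(\lambda h_1)^{-\nu_1}\le m\lambda\le1$ |
| Link | $(a/\Delta)(\rho/n)^{1-\nu_1}\le n^p$ |

Thus $\|u\|\le C_0n^p$ with $C_0$ independent of $M$. Finally, $u(x_i)=a\chi_2(x_i)M_{ij}/n$, and only $g_0$ contributes to $u(z_j)$. Take $u_j=u/(C_0n^p)$. ∎

### B.3. Computational Complexity

Both lower bounds use the following parameters.

- **Case (a).** Put $\rho=n^{-p-3}$, $q=n\rho^{-6p}$ and $\alpha=n$. Measure each site $(q/\rho)^{2C}$ times and each probe $\rho^{-6p}$ times. These measurements, and $q$ further ones, number at most $n^{C_1}$ for a constant $C_1$.
- **Case (b).** Put $\rho=n^{-p-2-2\lceil\gamma\rceil}$, $q=n$ and $\alpha=T^\gamma$. Measure each point once. These measurements, and $q$ further ones, number at most $C_1n^2$. For $C_\gamma$ large enough, they have the accuracy required by Lemma B.2.

In each case, let $n$ be the largest power of four for which the stated bound is at most $T$. Measuring all probes takes $q$ updates, which we call the *burst*. Moreover,

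$$\alpha a\rho=o\big(a/n^{p+1}\big).\tag{10}$$

*Proof of Theorem 3.2.* For a matrix $M$, present the sites, then the burst, then $q$ further measurements of the first site. Let $B$ be the learner's cost. Fix $l\in\{1,\dots,q\}$, and suppose the learner is $\alpha$-competitive $l$ steps after the burst for at least half of all matrices. We show that $B\ge n/12$.

Draw $M$ uniformly from these matrices. Consider the burst, the next $l$ updates, and the predictions at $x_1,\dots,x_q$. Let $Z$ list the contents before the burst of all memory bits accessed by these operations, in order of first access. Pad it to $3qB$ bits. Let $Y$ consist of the targets of these updates and the learner's random bits. The locations of these updates do not depend on $M$, so $Y$ is independent of $M$.

From $(Z,Y)$ we can replay the operations and recover the predictions. Since the learner is input-routed, we can also replay them with modified targets: the same addresses are accessed in the same order.

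For each $j$, replay them with the known number $u_j(z_j)$ added to all targets at $z_j$. Since $u_j$ vanishes at the sites and the other probes, this is exactly the learner's run on $f+u_j$ with unchanged noise.

By the Cameron–Martin theorem, the density of the law of $f+u_j$ relative to that of $f$ has second moment $e^{\|u_j\|^2}\le e$. By Lemma B.2(i), the original prediction at $x_i$ has error above $C\alpha a\rho$ with probability at most $0.01$. By Cauchy–Schwarz, the corresponding probability for the modified run is at most $\sqrt{0.01e}<0.17$.

Hence, with probability at least $4/5$, the difference of the two predictions is within $2C\alpha a\rho$ of $u_j(x_i)$. By Lemma B.2(ii) and (10), thresholding this difference recovers $M_{ij}$. Fano's inequality for each entry gives $H(M\mid Z,Y)\le0.73\,qn$, in bits. Therefore
$$3qB\ge I(M;Z\mid Y)=H(M)-H(M\mid Z,Y)\ge0.27\,qn-1\ge qn/4.$$

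Consequently, if $B<n/12$, the learner fails at each $l$ for more than half of all matrices. Some matrix then makes it fail at $q/2$ or more steps. In case (a) we have $n\ge T^{1/C_1}/4$, and in case (b) we have $n\ge\sqrt{T/C_1}/4$. Both claims follow for $c$ small enough. ∎

*Proof of Theorem 3.3.* It suffices to exclude a learner that is always $\alpha$-competitive and takes time $O(n^{1-\varepsilon})$ per operation, with $0<\varepsilon<1$.

Given $M\in\{0,1\}^{q\times n}$, sample $f$ at all sites, probes and test points, sample all noise variables, and present the sites. Sampling with sufficiently fine inverse-polynomial precision takes polynomial time and changes the probabilities below by $o(1)$.

Given $v\in\{0,1\}^n$, present the measurements of the probes with $v_j=0$. Predict at every $x_i$ and compare with the stored value $f(x_i)$. Then undo the memory changes, using a log of the writes.

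If the Boolean product has $(Mv)_i=0$, Lemma B.2(i) applies. The error is then at most $C\alpha a\rho$ with probability at least $0.99$. If $(Mv)_i=1$, some $j$ with $M_{ij}=1$ has an unmeasured probe. Lemma B.2(ii) and (1) give $\sigma_N(x_i)\ge a/(Cn^{p+1})$. Since $f(x_i)$ is conditionally Gaussian, (10) shows that any predictor has error at most $C\alpha a\rho$ with probability $o(1)$.

A majority vote over $O(\log n)$ independent copies thus computes $Mv$ with any prescribed inverse-polynomial error probability. It takes time $O(qn^{1-\varepsilon}\log n)$ per vector, after preparation in time $O(n^{C_2})$ for an integer $C_2$ with $n^{C_2}\ge q$.

Split an OMv instance of size $n_0=n^{C_2}$, padded if necessary, into $q\times n$ blocks. The total time is
$$O\Big(\frac{n_0^2}{qn}\big(n_0+n_0\,qn^{1-\varepsilon}\log n\big)\Big)=O\big(n_0^{3-\varepsilon/C_2}\log n_0\big),$$
which contradicts the conjecture. ∎

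### B.4. Regression Error Bound

In the remaining proofs, constants may also depend on $\varsigma$ and $\theta$.

*Proof of Theorem 3.4.* Use Lemma 3.1 with $\xi=\theta^2\varsigma^2/(2T)$. Store $G$ and $v$ in balanced search trees, and list each feature when its diagonal entry crosses the threshold $\tau=\theta^2/(2S)$. Absorbing a sample and evaluating (2) each take at most $c_0=\operatorname{polylog}T$ operations. Give the background process $2c_0$ operations per update.

*Validity.* Consider a model built from the first $N_0$ samples. Features in one layer have disjoint supports. The features of a layer outside $J$ therefore contribute a Gram matrix of norm at most $\tau\varsigma^2$. All layers and the tail together contribute at most $S\tau\varsigma^2+T\xi=\theta^2\varsigma^2$. Lemma B.1 gives (a), and

$$\sigma_{N_0}\le\tilde\sigma\le\tfrac{1+\theta}{1-\theta}\sigma_{N_0}\le2\sigma_{N_0}.\tag{11}$$

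*Size of a model.* In a layer of level $j$, the diagonal entries of $G$ sum to at most $CT4^{-\nu j}$. Thus at most $\min(2^j,CT4^{-\nu j}/\tau)$ of them exceed $\tau$, and the others sum to at most $\min(2^j,CT4^{-\nu j})$. Summing over the layers gives

$$|J|\le D,\qquad\Gamma:=\log\det(I+K/\varsigma^2)\le D,\qquad D=T^{1/(2\nu+1)}\operatorname{polylog}T,\tag{12}$$

where $K$ is the Gram matrix of all samples. For the second bound, the features in $J$ contribute at most $|J|\log(1+CT)$, and the rest contribute at most their trace.

*Total rebuilding work.* By (11), the samples that trigger the next rebuild satisfy $\sum_i\sigma_{N_0}(x^{(i)})^2/\varsigma^2>\theta/4$. Their conditional covariance matrix $\Sigma$ increases the log-determinant by
$$\log\det(I+\Sigma/\varsigma^2)\ge\log(1+\theta/4).$$
There are therefore $O(D)$ rebuilds. Each takes $D^{2.81}\operatorname{polylog}T$ operations by block inversion (Strassen, 1969). The total work is at most $D^{3.81}\operatorname{polylog}T$.

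*Exceptional steps.* Call a step *late* if, at its end, the background process is not waiting on an empty queue. During a maximal run of $l$ late steps, it performs $2c_0l$ operations. At most $c_0l$ of these absorb samples, because the queue was empty before the run. The rest go to rebuilding. Hence at most $D^{3.81}\operatorname{polylog}T$ steps are late.

At any other step, all samples have been absorbed and $\Lambda\le\theta$. Apply (1) to the posterior process at time $N_0$, with $u$ its covariance with $f(x)$. Together with (11), this gives $\sigma_N^2\ge\sigma_{N_0}^2/(1+\theta)$. Therefore
$$\tilde\sigma_N\le\frac{(1+\theta)^{3/2}}{1-\theta}\,\sigma_N\le(1+4\theta)\sigma_N.$$
All control decisions depend only on the inputs, so the learner is input-routed. ∎

### B.5. Safe Event-Triggered Learning

*Proof of Theorem 4.1.* The trigger depends only on the inputs, so the measured points satisfy Assumption 2.1. Consider the first $T$ measurements.

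Suppose a measurement at $x$ follows a step $N$ that is not late. Then $\sigma_N([x])>\varepsilon/(2\sqrt\beta)$. The feature map of $k$ is Lipschitz, so $\sigma_N$ is Lipschitz uniformly in the data. For our choice of $T$, this gives $\sigma_N(x)\ge\varepsilon/(4\sqrt\beta)$. The measurement therefore increases $\Gamma$ by at least $c\varepsilon^2/\beta$.

If $T$ measurements were taken, (12) and Theorem 3.4 would imply
$$T\le CT^{0.96}+\beta\varepsilon^{-2}T^{1/(2\nu+1)}\operatorname{polylog}T.$$
This is false when the constant in the definition of $T$ is large enough.

By Theorem 3.4(a), the error at a given grid point and step exceeds $\sqrt\beta\,\tilde\sigma_N$ with probability at most $e^{-\beta/2}$. A union bound over at most $(T+1)^{d+1}$ pairs, together with the Lipschitz continuity of $f$, gives (3).

For the converse, take a rough coordinate of smoothness $\nu$ and the corresponding function $\chi$ from Step 4 of Lemma B.2. There are at least $c/h$ disjoint slabs of width $2h$ in this coordinate, each containing a point on its middle plane where $\chi\ge1/2$. One of them contains at most $CNh$ samples.

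Let $u$ be $h^\nu\chi$ times the bump of that slab. Then $\|u\|\le C$ by (9), and (1) yields
$$\sup_x\sigma_N(x)\ge\frac{c\,h^\nu}{\sqrt{1+Nh^{2\nu+1}}}.$$
Taking $h$ to be a small constant multiple of $(N+1)^{-1/(2\nu+1)}$ gives $\sup_x\sigma_N(x)\ge c(N+1)^{-\nu/(2\nu+1)}$, which proves the claim. ∎
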